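# Random feedback for weighted GMRES bounds and free pole assignment: optimality up to polynomial factors

Claude

*Autonomous unpublished manuscript*

**Abstract:** *For invertible $A\in\mathbb C^{n\times n}$, all invertible matrices $A(I+bv^*)$ generate the same GMRES residuals from $b$. Huhtanen asked how to choose $v$ so that the eigenvalues give the best error bound. We show that a scaled complex Gaussian $v$ is nearly best, provided each eigenvalue is weighted by the corresponding component of $b$. At every step the expected bound is at most $32n$ times the best weighted bound in this family, and at most $32n^{3/2}$ times its best bound of the classical condition number form. The proof rests on an inequality for eigenvector expansions that also applies to robust pole assignment with unconstrained poles. If $B$ has $m$ orthonormal columns and $G$ is complex Gaussian, the expected Frobenius eigenvector condition number of $A+\sigma BG$ is at most $16n(m+\|A\|/\sigma)$ times the infimum over all feedbacks. Neither controllability nor diagonalizability of $A$ is assumed. For real random feedback we obtain a bound in probability with a larger polynomial.*

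**AMS subject classifications:** 65F10, 65F35, 93B55, 60B20.

**Keywords:** GMRES, error bounds, robust pole assignment, random feedback, root locus.

## 1 Introduction

Suppose that GMRES [15] is applied, with zero initial guess and in exact arithmetic, to

$$Ax=b, \tag{1}$$

where $A\in\mathbb C^{n\times n}$ is invertible and $b\ne0$. The residual $r_j$ is the shortest vector $p(A)b$ with $p$ in $\mathcal P_j(0)=\{p:\deg p\le j,\ p(0)=1\}$. The eigenvalues of $A$ alone do not determine how fast it decreases [6]. Huhtanen [7] proposed to use the eigenvalues of a feedback modification instead. If $A_v=A(I+bv^*)$ is invertible, it has the same residuals as $A$. Every diagonalization $A_v=X_v\Lambda_vX_v^{-1}$ therefore gives

$$\|r_j\|\le\kappa(X_v)\min_{p\in\mathcal P_j(0)}\|p(\Lambda_v)\|\,\|b\|,\qquad \kappa(X)=\|X\|\|X^{-1}\|. \tag{2}$$

Choosing $v$ well is a pole assignment problem, and it was left open in [7]. So was the problem of minimizing $\kappa(X_v)$ alone, for this family and for its additive and multi-input relatives. Random choices did well in the experiments of [7].

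We prove that a random choice is within a polynomial factor of the best one, for every $A$ and $b$, once the bound is written in weighted form. If $b=\sum_\lambda b_\lambda$, where $b_\lambda$ lies in the eigenspace of $A_v$ for $\lambda$, then

$$\|r_j\|\le\omega_j(v):=\min_{p\in\mathcal P_j(0)}\sum_\lambda\|b_\lambda\|\,|p(\lambda)|. \tag{3}$$

Weighted bounds of this kind are known for a fixed matrix [4, 19]. Let $v$ be a standard complex Gaussian vector times $\|A\|/\|Ab\|$. Theorem 4 shows that, for every $j$,

$$\mathbb E\,\omega_j(v)\le32n\inf_u\omega_j(u)\le32n^{3/2}\inf_u\ \kappa(X_u)\min_{p\in\mathcal P_j(0)}\|p(\Lambda_u)\|\,\|b\|.$$

The competing vector $u$ may be arbitrarily large and may change with $j$. In expectation, the same $v$ also matches the pseudospectral bounds (for $\varepsilon\le1/(2\|A^{-1}\|)$) and the field of values bound up to polynomial factors; see Corollary 5.

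The conditioning problem has a similar answer. Let $K_{\mathcal F}(M)$ be the least Frobenius condition number of an eigenbasis of $M$. For arbitrary $A$, for $B$ with $m$ orthonormal columns, for complex Gaussian $G$ and for $\sigma>0$, Theorem 8 gives

$$\mathbb E\,K_{\mathcal F}(A+\sigma BG)\le16n\Big(m+\frac{\|A\|}\sigma\Big)\inf_FK_{\mathcal F}(A+BF). \tag{4}$$

Thus a small random feedback is within a polynomial factor of any design, whatever its gain. The poles are not prescribed here.

Robust pole assignment is usually approached by iterative optimization, starting with Kautsky, Nichols and Van Dooren [10]; see also Tits and Yang [20]. Mehrmann and Xu [12] let the poles vary and give formulas and bounds for a single input under assumptions on $A$. We know of no earlier polynomial guarantee, relative to the global optimum, that holds for all pairs $(A,B)$.

The closest result to (4) is the proof of Davies' conjecture [3] by Banks, Kulkarni, Mukherjee and Srivastava [1]. They find $E$ with $\|E\|\le\delta\|A\|$ such that $A+E$ has an eigenbasis with $\kappa(X)\le4n^{3/2}(1+1/\delta)$. There are now real [8], sparse [16] and deterministic [2] versions. Those perturbations need not have their range in a given subspace, and the bounds are absolute. For feedback no absolute bound exists, since the infimum in (4) can be arbitrarily large. The case $B=I$ of (4) implies Davies' conjecture, with a worse power of $n$ than in [1].

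Our argument bounds the total angle through which the eigenvalues turn about a fixed point while one row of the feedback runs around an ellipse. This angle is at most $4\pi n$, however the spectrum is clustered. Bounding a variation by counting crossings is the idea behind Spijker's lemma as presented in [21]. Combining such a count with a rotation of two Gaussian vectors follows Kane [9].

Section 2 proves the basic inequality and the error bounds. Section 3 treats conditioning, random perturbations of small rank, and real feedback.

## 2 Error bounds for GMRES

We begin with a general pair: $A\in\mathbb C^{n\times n}$ is arbitrary, and $B\in\mathbb C^{n\times m}$ has $m\ge1$ orthonormal columns. The latter is only a normalization, because the set of matrices $A+BF$ depends on $B$ through its range alone. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\mathcal F}$ for the Frobenius norm, and $s_{\min}$ for the smallest singular value. *Gaussian* means having independent entries with density $\pi^{-1}e^{-|z|^2}$. A Gaussian scalar $\gamma$ satisfies

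$$\mathbb E|\gamma|=\sqrt\pi/2,\qquad \mathbb E|\operatorname{Im}\gamma|=1/\sqrt\pi,\qquad \mathbb E|\gamma|^{-1}=\sqrt\pi.$$

The length of the eigenvector expansion of $x$ with respect to $M$ is

$$|x|_M=\inf\Big\{\sum_k\|w_k\|:\ x=\sum_kw_k,\ \text{each }w_k\text{ an eigenvector of }M\Big\}.$$

The sums are finite, and $|x|_M=\infty$ if there is no such expansion. Collecting terms with equal eigenvalues shows that a finite infimum is attained by the decomposition of $x$ into eigenspaces, which has at most $n$ terms. The function $x\mapsto|x|_M$ is homogeneous, subadditive and at least $\|x\|$.

As in [10], we describe the possible eigenvectors without reference to the feedback. Call $w$ *admissible* if

$$(A-\mu I)w=Bf\qquad\text{for some }\mu\in\mathbb C,\ f\in\mathbb C^m. \tag{5}$$

Every eigenvector of every $A+BF$ is admissible. Call a matrix *$\mu$-regular* if it has $n$ distinct eigenvalues, none equal to $\mu$. This is the nonvanishing of one polynomial in its entries, namely the discriminant of the characteristic polynomial times its value at $\mu$.

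**Lemma 1** *(i) For fixed $x$, the function $M\mapsto|x|_M$ is lower semicontinuous.*

*(ii) If $w\ne0$ satisfies (5), then $A$ is a limit of $\mu$-regular matrices $A'$ with $(A'-\mu I)w\in\operatorname{Ran}B$.*

*Proof.* (i) Suppose $M_k\to M$ and $|x|_{M_k}\to c<\infty$. Write $x$ as a sum of $n$ vectors, each zero or an eigenvector of $M_k$, whose norms add up to $|x|_{M_k}$. The vectors and the eigenvalues are bounded. A convergent subsequence gives $|x|_M\le c$.

(ii) The matrices $A'$ with $(A'-\mu I)w\in\operatorname{Ran}B$ form an affine space, so it suffices to find one $\mu$-regular member. Let $c$ be a column of $B$. If $c$ is parallel to $w$, let $D$ be diagonal in a basis beginning with $w$, with distinct nonzero eigenvalues and $Dw=c$. Otherwise let $D$ permute cyclically a basis beginning with $w,c$. In both cases take $A'=\mu I+D$. □

**Lemma 2** *Let $M(\theta)=C+c\,(g\cos\theta+h\sin\theta)$, where $c$ is a column and $g,h$ are rows. If $M(0)$ is $\mu$-regular, then so is $M(\theta)$ for all but finitely many $\theta\in(-\pi,\pi)$, and its eigenvalues satisfy*

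$$\int_{-\pi}^{\pi}\sum_{i=1}^n\Big|\operatorname{Im}\frac{\lambda_i'(\theta)}{\lambda_i(\theta)-\mu}\Big|\,d\theta\le4\pi n. \tag{6}$$

*Proof.* The exceptional $\theta$ are the zeros of a nonzero trigonometric polynomial. On the intervals between them, choose analytic branches $\lambda_i$ and $\phi_i=\arg(\lambda_i-\mu)$. The integrand is $\sum_i|\phi_i'|$. By change of variables the integral equals $\int_0^\pi J(\phi)\,d\phi$, where $J(\phi)$ counts the pairs $(i,\theta)$ with $\phi_i(\theta)\equiv\phi\pmod\pi$ and $\phi_i'(\theta)\ne0$.

Fix $\phi$, put $t=\tan(\theta/2)$, and for real $r,t$ define

$$Q(r,t)=(1+t^2)\det\big((\mu+re^{\mathrm i\phi})I-M(\theta)\big).$$

The determinant is affine in $(\cos\theta,\sin\theta)$, because the varying term is a fixed column times a row. Hence $Q$ is a polynomial of degree at most $n$ in $r$ and at most $2$ in $t$.

Different pairs counted by $J(\phi)$ give different real zeros of $Q$. Near such a zero, $Q$ is a nonvanishing smooth function times $\mu+re^{\mathrm i\phi}-\lambda_i(\theta)$. The condition $\phi_i'\neq0$ says that $e^{\mathrm i\phi}$ and $\lambda_i'$ are linearly independent over $\mathbb R$. So the zero is a nonsingular solution of $\operatorname{Re}Q=\operatorname{Im}Q=0$.

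By Bézout's theorem on $\mathbb P^1\times\mathbb P^1$ [13], two polynomials of bidegree at most $(n,2)$ have at most $4n$ nonsingular common zeros. Thus $J(\phi)\le4n$. □

**Theorem 3** *Let $G\in\mathbb C^{m\times n}$ be Gaussian, let $\sigma>0$, and put*

$$M=A+\sigma BG,\qquad L=16n\,(m+\|A\|/\sigma).$$

*Then $\mathbb E|w|_M\le L\|w\|$ whenever $w$ is admissible or lies in $\operatorname{Ran}B$. Consequently, for every $x\in\mathbb C^n$,*

$$\mathbb E|x|_M\le L\,\inf_F|x|_{A+BF}. \tag{7}$$

*Moreover, there is a random variable $Z$ with $\mathbb EZ\le nL$ such that $|x|_M\le Z|x|_{A+BF}$ for all $x$ and $F$ at once.*

*Proof.* Write $N(x)=\mathbb E|x|_M$. This is a norm on the subspace where it is finite.

*Step 1.* We show that (5) implies

$$N(w)\le2\sqrt\pi\,n\big(\|f\|/\sigma+\sqrt2\,m\|w\|\big). \tag{8}$$

Let $w\neq0$. Since $f=B^*(A-\mu I)w$ is continuous in $A$, Lemma 1 and Fatou's lemma allow us to assume that $A$ is $\mu$-regular. Then $M$ is $\mu$-regular almost surely. Let $P_i$ be its spectral projector for $\lambda_i$. Applying $P_i$ to $(M-\mu I)w=B(f+\sigma Gw)$ gives

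$$P_iw=\frac{P_iB(f+\sigma Gw)}{\lambda_i-\mu}. \tag{9}$$

For a fixed unit vector $e\in\mathbb C^m$, put

$$S_e=\sum_i\frac{\|P_iBe\|}{|\lambda_i-\mu|}.$$

Let $g=e^*G$, let $h$ be a Gaussian row independent of $G$, and set

$$g_\theta=g\cos\theta+h\sin\theta,\qquad h_\theta=-g\sin\theta+h\cos\theta,\qquad G_\theta=(I-ee^*)G+eg_\theta .$$

For each $\theta$, the pair $(G_\theta,h_\theta)$ has the law of $(G,h)$. Lemma 2 applies almost surely to $M(\theta)=A+\sigma BG_\theta$. Denote the integrand of (6) by $T(\theta)$. First-order perturbation theory gives

$$\lambda_i'(\theta)=\sigma h_\theta P_i(\theta)Be.$$

Conditionally on $G_\theta$, this is a Gaussian scalar times $\sigma\|P_i(\theta)Be\|$. Therefore, for every $\theta$,

$$\mathbb E\,T(\theta)=\frac\sigma{\sqrt\pi}\,\mathbb ES_e,\qquad \mathbb E\big[|g_\theta w|\,T(\theta)\big]=\frac\sigma{\sqrt\pi}\,\mathbb E\big[|e^*Gw|\,S_e\big].$$

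Average both identities over $\theta$ and use (6). In the second, use $|g_\theta w|\le(|gw|^2+|hw|^2)^{1/2}$. This majorant does not depend on $\theta$ and has mean at most $\sqrt2\|w\|$. We obtain

$$\mathbb ES_e\le\frac{2\sqrt\pi\,n}\sigma,\qquad \mathbb E\big[|e^*Gw|\,S_e\big]\le\frac{2\sqrt{2\pi}\,n}\sigma\|w\|.$$

By (9),

$$|w|_M\le\|f\|\,S_{f/\|f\|}+\sigma\sum_{l=1}^m|e_l^*Gw|\,S_{e_l},$$

where the first term is omitted if $f=0$. Taking expectations proves (8).

*Step 2.* We remove the dependence on $\mu$. Let $\|w\|=1$ and $a>\|A\|$, so that $\|f\|\le a+|\mu|$. If $|\mu|\le2a$, then (8) gives

$$N(w)\le6\sqrt\pi\,n\,(a/\sigma+\sqrt2\,m). \tag{10}$$

If $|\mu|>2a$, consider $y(z)=z(A-zI)^{-1}Bf$, which is analytic for $|z|\ge2a$, including at infinity. The vector $y(z)$ satisfies (5) with $(\mu,f)$ replaced by $(z,zf)$, so it lies in the subspace where $N$ is finite. On $|z|=2a$ we have $\|y(z)\|\le2\|f\|$. The maximum principle for the norm $N$, together with (8), yields

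$$|\mu|\,N(w)=N(y(\mu))\le4\sqrt\pi\,n\|f\|\,(a/\sigma+\sqrt2\,m).$$

As $\|f\|\le\frac32|\mu|$, (10) holds again. Let $a\downarrow\|A\|$ and note that $6\sqrt{2\pi}<16$. This proves the claim for admissible vectors. It extends to $\operatorname{Ran}B$ by continuity, since $y(z)\to-Bf$ as $z\to\infty$ for any $f$. To get (7), expand $x$ in eigenvectors of $A+BF$ and use subadditivity.

*Step 3.* Let $Z$ be the supremum of $|w|_M$ over the admissible unit vectors. It is measurable by Lemma 1, and subadditivity gives $|x|_M\le Z|x|_{A+BF}$. We bound it by Auerbach's maximal volume argument. Among the admissible unit vectors, choose a basis $w_1,\dots,w_k$ of their span whose volume is within a factor $1+\varepsilon$ of the supremum. By Cramer's rule, every admissible unit vector has coordinates of modulus at most $1+\varepsilon$ in this basis. Hence $Z\le(1+\varepsilon)\sum_i|w_i|_M$, and $\mathbb EZ\le nL$ follows. □

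For a single input, $L$ has the right order in both $n$ and $\sigma$.

EXAMPLE 1. Let $n\ge2$ and $0<\varepsilon<1$. Define $Ae_k=\varepsilon^{k-1}e_{k+1}$ for $k<n$ and $Ae_n=0$, and take $B=e_2$. Then $\|A\|=1$. The vector $e_1$ is an eigenvector of $A-e_2e_1^*$, so $\inf_F|e_1|_{A+BF}=1$. For $M=A+\sigma e_2g$,

$$z(zI-M)^{-1}e_1=e_1+\frac{(1+\sigma g_1)\,y(z)}{1-\sigma g\,y(z)},\qquad y(z)=\sum_{k=1}^{n-1}\varepsilon^{k(k-1)/2}z^{-k}e_{k+1}.$$

On the circle $|z|=\varepsilon^{l-1/2}$, where $1\le l<n$, the $k$th term of $y$ has norm $\varepsilon^{((k-l)^2-l^2)/2}$. As $\varepsilon\to0$, the $l$th term tends to infinity and dominates the others. So, if no entry of $g$ vanishes, the spectral projector $Q_l$ for the interior of this circle satisfies

$$Q_le_1\to e_1-\frac{1+\sigma g_1}{\sigma g_{l+1}}\,e_{l+1}.$$

With $Q_0=I$ we have $|e_1|_M\ge\sum_{l=1}^{n-1}\|(Q_{l-1}-Q_l)e_1\|$. Symmetry of $g_1$ gives $\mathbb E|1+\sigma g_1|\ge\max(1,\sigma\sqrt\pi/2)$. By Fatou's lemma,

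$$\liminf_{\varepsilon\to0}\mathbb E|e_1|_M\ge\frac{(n-1)\sqrt\pi}{\sigma}\,\mathbb E|1+\sigma g_1|\ge\frac\pi4(n-1)\Big(1+\frac1\sigma\Big).$$

We return to (1). For the rest of this section $A$ is invertible and $B=Ab/\|Ab\|$, so the matrices $A+BF$ are exactly the matrices $A_u$. We recall the invariance behind [7, Theorem 6]. If $A_u$ is invertible, then $I+bu^*$ maps every subspace containing $b$ onto itself. By induction, $A$ and $A_u$ have the same Krylov spaces $\mathcal K_j=\operatorname{span}\{b,\dots,A^{j-1}b\}$, and

$$\{p(A_u)b:\ p\in\mathcal P_j(0)\}=b+A\mathcal K_j .$$

Let $\mathcal V$ be the set of $u$ for which $A_u$ is invertible and $b$ is a sum of eigenvectors of $A_u$. For $u\in\mathcal V$ the bound (3) becomes

$$\omega_j(u)=\min_{r\in b+A\mathcal K_j}|r|_{A_u}. \tag{11}$$

Only the norm in (11) depends on $u$, and Theorem 3 compares these norms.

**Theorem 4** *Let $A$ be invertible and $b\ne0$. Let $v^*=\sigma g/\|Ab\|$, where $g$ is a Gaussian row and $\sigma>0$, and put $L=16n(1+\|A\|/\sigma)$. Then $v\in\mathcal V$ almost surely, the weights in (3) satisfy $\mathbb E\sum_\lambda\|b_\lambda\|\le L\|b\|$, and for every $j\geq0$*

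$$\mathbb E\,\omega_j(v)\le L\inf_{u\in\mathcal V}\omega_j(u)\le L\sqrt n\,\inf_u\ \kappa(X_u)\min_{p\in\mathcal P_j(0)}\|p(\Lambda_u)\|\,\|b\|. \tag{12}$$

*The last infimum runs over all diagonalizations of all invertible $A_u$. For $0<\eta<1$, with probability at least $1-\eta$,*

$$\omega_j(v)\le\frac{nL}\eta\inf_{u\in\mathcal V}\omega_j(u)\qquad\text{for all }j\text{ simultaneously}.$$

*Proof.* We have $A_v=A+\sigma Bg$, and $1+v^*b\ne0$ almost surely. The vector $b$ satisfies (5) with $\mu=0$. Hence $\mathbb E|b|_{A_v}\le L\|b\|$, which proves the first two claims.

Given $u\in\mathcal V$, let $r$ attain the minimum in (11). Then $\omega_j(v)\le|r|_{A_v}$, and (7) gives the first inequality in (12). Likewise $\omega_j(v)\le Z\omega_j(u)$ for all $j$ and $u$, so Markov's inequality gives the last claim.

Finally, if $X_u$ has columns $x_k$ and $c=X_u^{-1}b$, then

$$|p(A_u)b|_{A_u}\le\|p(\Lambda_u)\|\sum_k|c_k|\|x_k\|\le\sqrt n\,\kappa(X_u)\|p(\Lambda_u)\|\|b\|. \qquad\square$$

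Taking $\sigma=\|A\|$ gives $L=32n$. The estimate for the total weight also gives an unweighted bound with no condition number in it. With probability at least $1-\eta$,

$$\|r_j\|\le\frac L\eta\min_{p\in\mathcal P_j(0)}\max_{\lambda\in\operatorname{spec}(A_v)}|p(\lambda)|\,\|b\|\qquad\text{for all }j.$$

In the comparison (12), however, the weights are needed. If $A=I$ and $n\ge2$, the right side of (2) at $j=1$ vanishes for $v=0$ and is almost surely positive for Gaussian $v$.

The same random vector also competes with the two other standard bounds discussed in [4].

**Corollary 5** *In the setting of Theorem 4, let $0<\varepsilon\le s_{\min}(A)/2$. Let $\Omega_\varepsilon=\{z:s_{\min}(zI-A)\le\varepsilon\}$ have boundary length $\ell_\varepsilon$, and let $W$ be the field of values of $A$. For $j\ge1$ and $p\in\mathcal P_j(0)$,*

$$\mathbb E\,\omega_j(v)\le3L\,\frac{\ell_\varepsilon}{2\pi\varepsilon}\max_{\Omega_\varepsilon}|p|\,\|b\|,\qquad \mathbb E\,\omega_j(v)\le31j^2L\max_W|p|\,\|b\|.$$

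*Proof.* For $z\ne0$ outside the spectrum of $A$, both $b/z$ and $(zI-A)^{-1}b-b/z=z^{-1}(zI-A)^{-1}Ab$ are admissible. Let $\Gamma$ be a contour that surrounds the spectrum and does not pass through $0$. Cauchy's formula and Theorem 3 give

$$\mathbb E\,\omega_j(v)\le N(p(A)b)\le\frac L{2\pi}\int_\Gamma|p(z)|\Big(\|(zI-A)^{-1}b\|+\frac{2\|b\|}{|z|}\Big)|dz|. \tag{13}$$

On $\partial\Omega_\varepsilon$ the resolvent has norm $1/\varepsilon$, and $|z|\ge\varepsilon$. This proves the first bound.

Let $D$ be the diameter of $W$. If $D=0$, then $A$ is scalar and $\omega_j(v)=0$. Otherwise put $t=D/(2ej^2)$. Pommerenke's inequality [14] states that $\max|q'|\le\frac{ej^2}{2c}\max|q|$ on a continuum of capacity $c$ when $\deg q\le j$. Since $W$ has capacity at least $D/4$, repeated application and Taylor's formula give

$$|p(z)|\le e^{\operatorname{dist}(z,W)/t}\max_W|p|.$$

If $\operatorname{dist}(0,W)\le2t$, then $\max_W|p|\ge e^{-2}$, and the claim follows from $\mathbb E\,\omega_j(v)\le L\|b\|$. Otherwise use (13) on the curve at distance $t$ from $W$. Its length is at most $\pi(D+2t)$. On it $|z|\ge t$, and the resolvent norm is at most $1/t$. The resulting factor is $3e(ej^2+1)\le31j^2$. □

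Theorem 4 compares the random bound with the best bound. It cannot be replaced by an unconditional comparison with the residual itself.

EXAMPLE 2. Let $0<\varepsilon\le1/4$, $b=e_1$ and

$$A=\begin{bmatrix}1&0&0\\ \varepsilon&1&0\\0&1&1\end{bmatrix}.$$

The admissible vectors for $\mu=1+\zeta$ are the multiples of $w=(\zeta^2,\varepsilon\mu\zeta,\varepsilon\mu)^T$. The functional $\varphi(x)=\varepsilon x_1-x_2$ equals $\varepsilon$ on $b+A\mathcal K_1$. Treating $|\zeta|\ge\sqrt\varepsilon$ and $|\zeta|<\sqrt\varepsilon$ separately shows that $|\varphi(w)|=\varepsilon|\zeta|\le2\sqrt\varepsilon\,\|w\|$. Hence $\omega_1(u)\ge\sqrt\varepsilon/2$ for every $u\in\mathcal V$, whereas $\|r_1\|\le\varepsilon$.

A large gap of this kind requires the pair $(A,B)$ to be nearly uncontrollable.

**Proposition 6** *In Theorem 4 take $\sigma=\|A\|$, and suppose that $d=\min_zs_{\min}[A-zI,\ \sigma B]$ is positive. With probability at least $1-2\eta$,*

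$$\|r_j\|\le\omega_j(v)\le\frac{64\,n^{3/2}\|A\|}{\eta^2d}\,\|r_j\|\qquad\text{for all }j.$$

*Proof.* Since $d>0$, the pair is controllable, and its poles can be assigned arbitrarily [11]. So $A_v$ has distinct eigenvalues almost surely. From $P_i(A-\lambda_iI)=-\sigma P_iBg$ we get $d\|P_i\|\le\sigma(1+\|g\|)\|P_iB\|$. Therefore

$$\omega_j(v)\le\sum_i\|P_i\|\,\|r_j\|\le\frac\sigma d\,(1+\|g\|)\,|B|_{A_v}\|r_j\|.$$

Now $\mathbb E(1+\|g\|)\le2\sqrt n$, and $\mathbb E|B|_{A_v}\le32n$ by Theorem 3. Apply Markov's inequality to each factor. □

## 3 Pole assignment problems with free poles

Let $A$ again be arbitrary, and let $B$ have $m$ orthonormal columns. Define

$$K_{\mathcal F}(M)=\inf\{\|X\|_{\mathcal F}\|X^{-1}\|_{\mathcal F}:\ X^{-1}MX\text{ is diagonal}\},\qquad K_{\rm opt}=\inf_FK_{\mathcal F}(A+BF),$$

with $\inf\emptyset=\infty$. The analogue $K$ in the spectral norm satisfies $K\le K_{\mathcal F}\le nK$. The comparisons below therefore hold for $K$ with one more factor $n$. The next lemma extends the relation between $K_{\mathcal F}$ and eigenvalue condition numbers found by Smith [18].

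**Lemma 7** *Let $X$ be invertible, with columns $x_k$, and let $X^{-1}$ have rows $y_k^*$. For every $M$,*

$$K_{\mathcal F}(M)\le\sum_k|x_k|_M\|y_k\|.$$

*Proof.* If the right side is finite, the eigenvectors of $M$ span $\mathbb C^n$. Its spectral projectors satisfy $P_\lambda=\sum_kP_\lambda x_ky_k^*$. Hence the sum $s$ of their trace norms is at most the right side.

Adding the singular value decompositions of the projectors gives $I=\sum_{i=1}^ns_iu_iv_i^*$. Here the $u_i$ are unit eigenvectors of $M$, the $v_i$ are unit vectors, and $\sum_is_i=s$. The matrix with columns $\sqrt{s_i}\,u_i$ diagonalizes $M$, and its inverse has rows $\sqrt{s_i}\,v_i^*$. Both have Frobenius norm $\sqrt s$. □

**Theorem 8** *For Gaussian $G\in\mathbb C^{m\times n}$ and $\sigma>0$,*

$$\mathbb E\,K_{\mathcal F}(A+\sigma BG)\le16n\,(m+\|A\|/\sigma)\,K_{\rm opt}.$$

*Proof.* If $X$ diagonalizes some $A+BF$, its columns are admissible. Lemma 7, Theorem 3 and the Cauchy–Schwarz inequality give

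$$\mathbb E\,K_{\mathcal F}(A+\sigma BG)\le L\sum_k\|x_k\|\|y_k\|\le L\|X\|_{\mathcal F}\|X^{-1}\|_{\mathcal F}.$$

Take the infimum over $X$ and $F$. □

The three families of [7] correspond to $\operatorname{Ran}B$ being spanned by $b$, by $Ab$, and by $b,Ab,\dots,A^pb$. The only constraint in the conditioning problem posed there is that the closed loop be invertible. This holds almost surely when $A$ is invertible, so Theorem 8 covers all three families.

The random term can also be added to an existing design.

**Corollary 9** *Let $F_1$ be any feedback, let $\delta>0$, and put $F=F_1+\delta G/(9\sqrt n)$ with $G$ Gaussian. With probability at least $1/3$,*

$$\|F-F_1\|\le\delta\qquad\text{and}\qquad K_{\mathcal F}(A+BF)\le48n\Big(m+\frac{9\sqrt n\,\|A+BF_1\|}\delta\Big)K_{\rm opt}.$$

*Proof.* Replacing $A$ by $A+BF_1$ does not change $K_{\rm opt}$. Use Theorem 8 and the bound $\mathbb E\|G\|\le2\sqrt{2n}$ [1, proof of Lemma 2.2]. By Markov's inequality, each assertion fails with probability at most $1/3$. □

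On this event the poles stay in the closed $\delta$-pseudospectrum of $A+BF_1$. In particular, a design whose complex stability radius exceeds $\delta$ remains stable.

The power of $1/\delta$ cannot be lowered uniformly in $n$. For the nilpotent lower shift and $B=e_1$, one feedback gives a unitary matrix, so $K_{\rm opt}=n$. Yet for small $\delta$, every perturbation of norm at most $\delta$ leaves $K\ge c_n\delta^{-1+1/n}$ with $c_n>0$ [1, Proposition 4.1].

If $B$ is random too, the comparison extends to all perturbations of the same rank.

**Corollary 10** *Let $U$ be uniformly distributed among the $n\times m$ matrices with orthonormal columns, and let $G$ be Gaussian and independent of $U$. With $L$ as in Theorem 3,*

$$\mathbb E\,K_{\mathcal F}(A+\sigma UG)\le16mnL\inf_{\operatorname{rank}E\le m}K_{\mathcal F}(A+E).$$

*Proof.* Given $E$, write $E^*=BF$, where $B$ has $m$ orthonormal columns. Let $H\in\mathbb C^{m\times n}$ be Gaussian and independent of $G$. Since $K_{\mathcal F}(M^*)=K_{\mathcal F}(M)$, Theorem 8 for $(A^*,B)$ gives, for every $\tau>0$,

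$$\mathbb E\,K_{\mathcal F}(A+\tau H^*B^*)\le16n(m+\|A\|/\tau)K_{\mathcal F}(A+E).$$

We may obtain $U$ by orthonormalizing the columns of $H^*$. Then $A+\tau H^*B^*$ is a closed loop of the pair $(A,U)$. Applying Theorem 8 conditionally on $H$ gives

$$\mathbb E\,K_{\mathcal F}(A+\sigma UG)\le L\,\mathbb E\,K_{\mathcal F}(A+\tau H^*B^*).$$

Combine the two estimates and let $\tau\to\infty$. □

EXAMPLE 3. Let $A$ be $2I$ plus the nilpotent lower shift, as in [7, Example 2]. The matrix $A+e_1e_n^*$ is normal. For $b$ uniform on the complex unit sphere and an independent Gaussian $v$, Corollary 10 gives $\mathbb E\,K_{\mathcal F}(A+bv^*)\le1024\,n^3$.

For real systems one usually wants a real feedback. The proof of Theorem 3 uses complex randomness to recover $|\lambda_i'|$ from an angular velocity. For real feedback we use Koebe's quarter theorem instead. Its use for inverse branches goes back to Smale [17], and Colbrook [2] applies it to rank-one pencils. We have not optimized the power of $n$.

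**Theorem 11** *Let the entries of $G\in\mathbb R^{m\times n}$ be independent and uniform on $[-1,1]$. Let $\sigma>0$ and $0<\eta<1$, and put*

$$M=A+\sigma BG,\qquad L'=72n^6(n+\|A\|/\sigma)/\eta.$$

*Then $K_{\mathcal F}(M)\le L'K_{\rm opt}$ with probability at least $1-\eta$. For each fixed $x$, also $|x|_M\le L'\inf_F|x|_{A+BF}$ with probability at least $1-\eta$. The competing feedbacks $F$ may be complex.*

*Proof.* It suffices to show that each admissible unit vector $w$ satisfies

$$\mathbb P(|w|_M>L')\le\eta/n. \tag{14}$$

Indeed, a union bound over the columns of an eigenbasis of $A+BF$, followed by Lemma 7, then gives the first comparison with that eigenbasis. A union bound over the terms of a shortest expansion of $x$ gives the second with that $F$. Continuity of measure along a minimizing sequence gives the infima.

By Lemma 1 and Fatou's lemma we may assume in (14) that $A$ is $\mu$-regular, where $\mu$ is as in (5). Put $R=\|A\|+\sigma n$, so that $\|M\|\le R$. Let $\nu=\mu$ if $|\mu|\le2R$, and let $\nu=2R$ otherwise. Then $M$ is almost surely $\nu$-regular. In (9) we have $\|f+\sigma Gw\|\le R+|\mu|$. If $|\mu|>2R$, we also have $(R+|\mu|)/|\lambda_i-\mu|\le3$ and $|\lambda_i-\nu|\le3R$. In both cases,

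$$|w|_M\le9R\sum_i\frac{\|P_iB\|}{|\lambda_i-\nu|}. \tag{15}$$

Condition on all entries except $G_{lk}$, and replace that entry by a complex variable $t$. The characteristic polynomial has the form $q_0(z)+tq_1(z)$. Its discriminant has degree at most $2n-2$ in $t$. Hence, almost surely, the matrix fails to be $\nu$-regular for at most $2n-1$ values of $t$. Except with probability at most $2n\rho$, the disc $|t-G_{lk}|<\rho$ contains none of them.

On such a disc each $\lambda_i(t)$ is analytic and omits $\nu$. It is also injective or constant. For if it takes a value $z$ twice, then $q_0(z)=q_1(z)=0$, and simplicity of the eigenvalues forces $\lambda_i\equiv z$. By Koebe's theorem, the image of an injective branch contains the disc of radius $\rho|\lambda_i'|/4$ about $\lambda_i$, both evaluated at $t=G_{lk}$. In either case,

$$\sigma|e_k^*P_iBe_l|=|\lambda_i'|\le4|\lambda_i-\nu|/\rho .$$

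There are at most $n^2$ entries. So, except with probability at most $2n^3\rho$, we have $\|P_iB\|\le4n|\lambda_i-\nu|/(\sigma\rho)$ for all $i$. Then (15) gives $|w|_M\le36n^2R/(\sigma\rho)$. The choice $\rho=\eta/(2n^4)$ proves (14). □

Whether random real rank-one perturbations regularize the eigenvector condition number is raised in [1, Section 5]. They cannot do so for every matrix. If $A^2=0$ and $\operatorname{rank}A\ge4$, every rank-one perturbation $M$ of $A$ has $\operatorname{rank}M^2\le2<\operatorname{rank}M$, and so is defective.

Theorem 11 shows that they succeed whenever some rank-one perturbation does. Let $u,v$ be independent and uniform on $[-1,1]^n$, and apply the theorem twice, as in Corollary 10. With probability at least $1-2\eta$,

$$K_{\mathcal F}\big(A+\sigma uv^T/\|u\|\big)\le(L')^2\inf_{\operatorname{rank}E\le1}K_{\mathcal F}(A+E).$$

## 4 Conclusions

A Gaussian feedback gives every vector an eigenvector expansion whose expected length is within a factor $16n(m+\|A\|/\sigma)$ of the shortest one that any feedback allows. For a single input this factor has the right order. As a result, one random rank-one modification gives weighted GMRES bounds that are optimal in Huhtanen's multiplicative family, up to polynomial factors, at all steps. The same inequality solves the conditioning problem with free poles to within a polynomial factor for every pair $(A,B)$.

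We have not produced a minimizer of the unweighted expression (2), and we have not treated prescribed poles. Evaluating (3) still requires the eigenvalues of $A_v$ and the corresponding components of $b$. We do not know the best powers of $n$ in Section 3.
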